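# A Short Proof of Microergodicity for Gaussian Processes on the Manifold of Non-decreasing Distribution Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Samir, Loubes, Yao and Bachoc studied centered Gaussian processes indexed by distribution functions on $[0,1]$ with positive density. Their covariance is a function $K_\theta$ of the distance between two inputs in a tangent space. Their main theorem states that $\theta$ is microergodic if no difference $K_{\theta_1}-K_{\theta_2}$ with $\theta_1\neq\theta_2$ is constant on $[0,\pi/2]$. We give a short, self-contained proof. We construct infinitely many inputs that are all at the same distance from one another. Increments of the process over disjoint pairs of these inputs are i.i.d., and the strong law of large numbers concludes. The proof needs no regularity of $K_\theta$. It also weakens the hypothesis to non-constancy on $[0,\pi/\sqrt2)$, which is the set of all distances between inputs.

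**Keywords:** Gaussian process; Microergodicity; Riemannian manifold; Equidistant sequence.

## 1 Introduction

This paper deals with the problem of distinguishing two covariance functions from a single realization of a Gaussian process whose inputs are distribution functions. Such inputs arise in functional data analysis, where they describe deformations of the time axis. Samir, Loubes, Yao and Bachoc [8] built a regression model for them. They send each input to a tangent space of the Hilbert sphere and apply a radial covariance function there. Fradi et al. [6] use the same construction for probability densities.

A covariance parameter is called microergodic when distinct values give orthogonal Gaussian measures. This property is necessary for consistent estimation on a fixed domain [9]. On bounded subsets of $\mathbb R^d$ it depends on the model and on the dimension, see for instance [10, 1, 7, 5]. In infinite dimension it holds much more broadly. Bachoc et al. [2, Theorem 3] proved it on a ball of radius $L$ in an infinite-dimensional Hilbert space, provided that no two of the radial functions differ by a constant on $[0,2L]$. The main theorem of [8] is the analogue for distribution functions. It does not follow directly from [2], because densities must be positive and the admissible tangent vectors therefore contain no ball.

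The only proof of this theorem that we know is the one in [8]. It evaluates the process at pairs of opposite points along orthogonal directions and splits the resulting covariance matrix into a constant part and a block diagonal part. It then shows that a centered empirical $2\times2$ covariance matrix converges in probability, and extracts two nested subsequences. We keep its underlying idea, which is to recover $K_\theta(0)-K_\theta(t)$ from a law of large numbers along orthogonal directions. The use of squared increments to identify a Gaussian law is classical [3], and almost sure limits of averages of isotropic processes on the Hilbert sphere were studied by Berman [4]. It is also standard that orthonormal vectors are equidistant. What we add is a choice of inputs that satisfies the positivity constraint at every possible distance and makes the increments exactly i.i.d.

### 1.1 Contribution

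- We construct an infinite sequence of smooth inputs with all mutual distances equal to any given $t\in(0,\pi/\sqrt2)$. Orthogonality comes from disjoint supports, and positivity comes from one inequality.
- We deduce the theorem of [8] from one application of the scalar strong law of large numbers. No matrix decomposition, centering or subsequence is needed.
- The same argument replaces $[0,\pi/2]$ by the full range of distances $[0,\pi/\sqrt2)$. It also covers distances in $[0,\pi/2]$ that the construction of [8] misses because of a normalization error (Section 3.2).

Section 2 fixes the notation. Section 3 states the results and compares the two proofs, and Section 4 concludes. The proofs are in the Appendix.

## 2 Framework

### 2.1 Problem Formulation

Let $\mathcal F$ be the set of absolutely continuous functions $F:[0,1]\to[0,1]$ with $F(0)=0$, $F(1)=1$ and density $\dot F>0$. The regularity required of $\dot F$ plays no role. Everything below remains true on any subset of $\mathcal F$ that contains the $C^\infty$ elements with $\dot F>0$ on $[0,1]$.

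Let $Z=(Z(F))_{F\in\mathcal F}$ be a family of random variables on a measurable space $(\Omega,\mathcal M)$. For each $\theta\in\Theta\subset\mathbb R^p$, let $\mathbb P_\theta$ be a probability measure under which $Z$ is a centered Gaussian process with covariance
$$C_\theta(F,G)=K_\theta\big(d(F,G)\big),\tag{1}$$
where $d$ is defined below. We assume nothing about $K_\theta:\mathbb R^+\to\mathbb R$ except that (1) is a covariance function on $\mathcal F$.

The parameter $\theta$ is *microergodic* if, whenever $\theta_1\ne\theta_2$, there is $A\in\mathcal M$ with $\mathbb P_{\theta_1}(A)=1$ and $\mathbb P_{\theta_2}(A)=0$.

### 2.2 Background on the Square-Root Representation

Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $\mathbb L^2[0,1]$. The map $F\mapsto\sqrt{\dot F}$ identifies $\mathcal F$ with
$$\mathcal H=\{\phi\in\mathbb L^2[0,1]:\ \phi>0,\ \|\phi\|=1\}.$$
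Its inverse sends $\phi$ to $x\mapsto\int_0^x\phi^2$. The log map of the sphere at the constant function $1$ is
$$\log_1(\phi)=\frac{\beta}{\sin\beta}\,(\phi-\cos\beta),\qquad \beta=\arccos\langle\phi,1\rangle\in[0,\pi/2),\tag{2}$$
where $\beta/\sin\beta$ is read as $1$ at $\beta=0$. The distance used in [8] is
$$d(F,G)=\Big\|\log_1\big(\sqrt{\dot F}\big)-\log_1\big(\sqrt{\dot G}\big)\Big\|.$$
These formulas are all the geometry that we need.

## 3 Gaussian Processes on $\mathcal F$

### 3.1 Constructing Equidistant Sequences in $\mathcal F$

The proof rests on the following construction.

**Proposition 1.** *For every $t\in(0,\pi/\sqrt2)$, there are $C^\infty$ functions $F_1,F_2,\ldots\in\mathcal F$ such that $d(F_j,F_k)=t$ for all $j\ne k$.*

By (2), every $\log_1(\phi)$ is bounded below by $-\beta\cot\beta\geq-1$. Positivity thus restricts tangent vectors from below, but not from above. A tall narrow spike minus a fixed bump of the same mass has integral zero, a fixed lower bound and an arbitrarily large norm. We place one such function in each of infinitely many disjoint intervals.

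The next statement is not needed for the main theorem. It shows that Proposition 1 reaches every nonzero distance in $\mathcal F$.

**Proposition 2.** *For all $F,G\in\mathcal F$, we have $d(F,G)<\pi/\sqrt2$.*

### 3.2 Asymptotic Properties

**Theorem 1.** *In the setting of Section 2, suppose that for all distinct $\theta_1,\theta_2\in\Theta$, the function $K_{\theta_1}-K_{\theta_2}$ is not constant on $[0,\pi/\sqrt2)$. Then $\theta$ is microergodic.*

Since $\pi/2<\pi/\sqrt2$, a function that is not constant on $[0,\pi/2]$ is not constant on $[0,\pi/\sqrt2)$. Hence Theorem 1 contains [8, Theorem 1]. By Proposition 2, the values of $K_\theta$ outside $[0,\pi/\sqrt2)$ have no effect on the law of $Z$.

**Comparison with the earlier proof.** The inputs in [8] correspond to the tangent vectors $\pm c_i$, where $c_i(x)=t^*\cos(2\pi ix)$. The computation there takes $\|c_i\|$ to be $t^*$, whereas it equals $t^*/\sqrt2$. If $c_i$ is rescaled to have norm $r$, the corresponding points of the sphere are
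$$\cos r\pm\sqrt2\,\sin r\,\cos(2\pi ix).$$
These are positive only if $\tan r\le1/\sqrt2$. The opposite pairs therefore reach only distances
$$2r\le2\arctan(1/\sqrt2)\approx1.23<\pi/2.$$
This is enough when the $K_\theta$ are analytic on $(0,\infty)$, as in the Matérn family, but the general statement needs a further argument. The proof given here needs none.

### 3.3 Variogram Estimation

The statistic used to prove Theorem 1 is the usual empirical variogram. On the inputs of Proposition 1, it remains consistent under observation noise.

**Corollary 1.** *Fix $t\in(0,\pi/\sqrt2)$ and take $(F_k)$ from Proposition 1. Let $y_k=Z(F_k)+\epsilon_k$, where the $\epsilon_k$ are i.i.d. $\mathcal N(0,\rho)$ and independent of $Z$, with $\rho\ge0$ known. If $Z$ has covariance $C_\theta$, then almost surely*
$$\frac1{2n}\sum_{k=1}^n(y_{2k}-y_{2k-1})^2-\rho\ \longrightarrow\ K_\theta(0)-K_\theta(t).$$

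## 4 Conclusion

Every nonzero distance in $\mathcal F$ is the common distance of an infinite equidistant sequence. Along this sequence, one realization of the process determines $K_\theta(0)-K_\theta(t)$, which gives the microergodicity theorem of [8] under a weaker hypothesis. The inputs are designed for this purpose, and we make no claim about estimation from other designs.

## A Proofs

**Proof of Proposition 1.** Let $\beta=t/\sqrt2\in(0,\pi/2)$. For each $k\geq1$, choose $C^\infty$ probability densities $p_k$ and $q_k$, both supported in the open interval $\big(\frac1{k+1},\frac1k\big)$, such that
$$\|q_k-p_k\|>\tan\beta\cdot\max p_k.\tag{3}$$
To do so, fix $p_k$ and take $q_k$ supported in an interval of small length $\delta$. The Cauchy–Schwarz inequality gives $\|q_k\|\ge\delta^{-1/2}$, so (3) holds once $\delta$ is small enough. Set
$$u_k=\frac{q_k-p_k}{\|q_k-p_k\|},\qquad \phi_k=\cos\beta+u_k\sin\beta .$$

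The $u_k$ have integral zero, norm one and disjoint supports, so $1,u_1,u_2,\ldots$ are orthonormal. Hence $\|\phi_k\|=1$ and $\langle\phi_k,1\rangle=\cos\beta$. Since $q_k\geq0$, inequality (3) gives $u_k>-\cot\beta$, that is, $\phi_k>0$.

Thus $F_k(x)=\int_0^x\phi_k^2$ is a $C^\infty$ element of $\mathcal F$, and $\log_1(\phi_k)=\beta u_k$ by (2). For $j\ne k$, we get $d(F_j,F_k)=\beta\|u_j-u_k\|=\sqrt2\,\beta=t$. □

**Proof of Theorem 1.** Let $\theta_1\ne\theta_2$. By hypothesis, there is $t\in(0,\pi/\sqrt2)$ such that
$$v_\theta:=2\big(K_\theta(0)-K_\theta(t)\big)$$
satisfies $v_{\theta_1}\neq v_{\theta_2}$. Take $(F_k)$ from Proposition 1 and set $D_k=Z(F_{2k})-Z(F_{2k-1})$.

Under $\mathbb P_\theta$, the $D_k$ are jointly Gaussian and centered, with variance $v_\theta$. For $j\ne k$,
$$\operatorname{Cov}(D_j,D_k)=K_\theta(t)-K_\theta(t)-K_\theta(t)+K_\theta(t)=0 .$$
So they are i.i.d., and the strong law of large numbers gives $\frac1n\sum_{k=1}^nD_k^2\to v_\theta$, $\mathbb P_\theta$-almost surely. The event $\{\frac1n\sum_{k=1}^nD_k^2\to v_{\theta_1}\}$ therefore has probability one under $\mathbb P_{\theta_1}$ and zero under $\mathbb P_{\theta_2}$. □

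This completes the proof of the main theorem. It remains to prove the two complements.

**Proof of Proposition 2.** Let $\phi_1=\sqrt{\dot F}$ and $\phi_2=\sqrt{\dot G}$, with angles $\beta_1,\beta_2$ as in (2). Put $a_i=\beta_i/\sin\beta_i\in[1,\pi/2)$. By (2), $\log_1(\phi_i)$ is the orthogonal projection of $a_i\phi_i$ onto the functions of integral zero. Since $\langle\phi_1,\phi_2\rangle\ge0$,
$$d(F,G)^2\le\|a_1\phi_1-a_2\phi_2\|^2\le a_1^2+a_2^2<\pi^2/2 .$$
□

**Proof of Corollary 1.** Define $D_k$ and $v_\theta$ as in the proof of Theorem 1, for the given $t$. The variables $y_{2k}-y_{2k-1}=D_k+\epsilon_{2k}-\epsilon_{2k-1}$ are i.i.d. $\mathcal N(0,v_\theta+2\rho)$. The strong law of large numbers applied to their squares gives the result. □
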